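# Universal Invariants of Inspection Programs: $\mathbf F_{\varepsilon_0}$-Complete for Unordered Loops, Undecidable for Ordered Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many shared-memory algorithms check a condition on all other agents with a loop that reads one agent per step. Esparza, Raskin and Welzel model such algorithms as *inspection programs* and search for their parameterized invariants, at the price of giving up decidability. We study whether a property such as mutual exclusion has a universally quantified inductive invariant, with no bound on the number of quantifiers. If agents are anonymous, loops do not write, and a loop may visit the agents in any order, then this problem is decidable and $\mathbf F_{\varepsilon_0}$-complete, and an invariant can be computed whenever one exists. For these programs the problem is equivalent to safety in the presence of crashes. The problem is undecidable if loops visit the agents in index order. It is also undecidable for programs with a shared variable and unordered loops that may write.

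**Keywords:** parameterized systems, non-atomic global checks, inductive invariants, well-quasi-orders, fast-growing complexity

## 1. Introduction

An inductive invariant both proves a safety property and explains it. For a system with arbitrarily many agents, the simplest invariants are finite lists of forbidden patterns, such as "no two agents are critical" or "no two waiting agents have inspected each other". These are the invariants expressible by universally quantified formulas, and we call them *universal*.

When agents check global conditions in one atomic step, universal invariants are well understood. One lets agents crash at any time and obtains a well-structured transition system. A backward search then either finds a universal invariant or shows that there is none [2, 3, 12, 16]. For anonymous agents this is a problem about lossy counters, and it is Ackermann-complete [18, 20].

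Real algorithms check a global condition with a loop, and the other agents keep moving while the loop runs. Esparza, Raskin and Welzel [9] capture this by *inspection programs*. A configuration now includes a binary relation recording who has inspected whom, so the decision procedures based on WS1S no longer apply. The procedure of [9] generalizes traps of small instances and calls a first-order prover, and it need not terminate. The theory of well-structured systems does not apply directly either, because graphs are not well-quasi-ordered by the subgraph relation.

In this paper we determine what non-atomicity costs. The properties we consider forbid finitely many combinations of local states, as mutual exclusion does.

- Suppose that agents are anonymous, loops do not write, and loops may visit the agents in any order. Then a universal invariant exists iff the program is safe under crashes. This is decidable, and the invariant is computable (Theorem 4.6).
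- The problem is $\mathbf F_{\varepsilon_0}$-complete, even if agents communicate only by inspecting each other's variables (Theorem 6.5). So no algorithm for it has a time bound that is provably total in Peano arithmetic.
- If loops visit the agents in index order, as they do in [9], then the existence of a universal invariant is undecidable (Theorem 7.1). The same holds for programs with a shared variable and unordered loops that may write (Theorem 7.2).

An invariant for unordered loops is also an invariant for ordered loops. So the first result gives a sound and terminating method for the programs of [9]. It succeeds exactly when the program stays safe under every order of inspection and under crashes. The third result shows that no terminating method finds a universal invariant for every ordered program that has one.

Decidability rests on a family of invariants that all these programs satisfy. They generalize the trap used in [9] for Dijkstra's algorithm. We show that the minimal configurations of a backward search either violate one of them, or have a special shape that can be encoded by nested words of bounded depth.

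**Related work.** Abdulla, Ben Henda, Delzanno and Rezine [1] analyze non-atomic checks by a symbolic over-approximation on graphs. Our order on configurations is in the same spirit. View abstraction [4] also handles non-atomic checks, and it is complete for a class of well-quasi-ordered systems. We know of no earlier result that decides crash-safety, or the existence of universal invariants, for non-atomic checks with both a success and a failure branch.

The link between universal invariants and the deletion of agents is known from [14, 16]. Padon et al. [16] prove decidability and undecidability for other classes of systems. From them we take the idea of a reduction in which halting machines yield universal invariants. In [10] it is shown undecidable whether a given property is inductive relative to given trap languages, which is a different question from ours. The decision procedures of [5, 7, 11] concern invariants of a fixed shape, in systems without loop pointers.

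Other $\mathbf F_{\varepsilon_0}$-complete problems appear in [8, 13]. Our lower bound follows the scheme of [13, 20], in which a fast-growing function is computed and then inverted. Its potential function comes from [6]. The encoding of ordinals by pending inspections is new.

## 2. Preliminaries

**Well-quasi-orders.** A sequence $x_0,x_1,\dots$ in a quasi-order is *bad* if $x_i\not\le x_j$ for all $i<j$. We order finite sets by equality, and disjoint sums and products componentwise. We order $X^*$ by letting $x_1\cdots x_r\le y_1\cdots y_t$ if there are $j_1<\dots<j_r$ with $x_i\le y_{j_i}$ for all $i$. By Higman's lemma, every bad sequence in a set built by these operations is finite. The *norm* of an element is the greatest length of a word occurring in it.

**Ordinals.** Let $\Omega_0=1$ and $\Omega_{k+1}=\omega^{\Omega_k}$, with supremum $\varepsilon_0$. An ordinal below $\varepsilon_0$ is *$n$-small* if, in its Cantor normal form, all coefficients are at most $n$ and all exponents are $n$-small. There are finitely many $n$-small ordinals below each $\Omega_k$. For $\alpha>0$, let $\mathrm{pred}_n(\alpha)$ be the largest $n$-small ordinal below $\alpha$.

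**Complexity.** We use the Hardy functions $H^\alpha$ with the fundamental sequences of [18]. They satisfy $H^0(n)=n$ and
$$H^\alpha(n)=H^{\mathrm{pred}_n(\alpha)}(n+1)\qquad\text{for } n\ge1 \text{ and } n\text{-small } \alpha>0 \tag{1}$$
(see [6, 17]). Moreover $F_{\varepsilon_0}(s)=H^{\Omega_{s+2}}(s)$. The class $\mathbf F_{\varepsilon_0}$ contains the problems decidable in time $F_{\varepsilon_0}(p(s))$ for a function $p$ from a lower level of the fast-growing hierarchy. We use two facts from [18].

- The class does not change if the time bound is composed with an elementary function. Nor does it change if $F_{\varepsilon_0}$ is replaced by the variant $F_{h,\varepsilon_0}$, which is built from a strictly increasing elementary function $h$ instead of the successor.
- The halting problem for deterministic Minsky machines $M$ whose counters have sum at most $F_{\varepsilon_0}(|M|)$ is $\mathbf F_{\varepsilon_0}$-complete.

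The following lemma is obtained by the method of [13, 19]. We derive it in Appendix A.

**Lemma 2.1.** There are elementary functions $h,p$ with the following property. Let $X$ be built from finite sets by sums, products and stars, by an expression of size at most $s$. Every bad sequence in $X$ whose $i$-th element has norm at most $s(i+1)$ has length at most $F_{h,\varepsilon_0}(p(s))$.

## 3. Inspection programs

For the upper bound we use a liberal model. It combines the loops and the barrier steps of [9] with a finite shared variable.

**Definition 3.1 (Programs).** A *program* consists of:

- a finite set $G$ of values of the shared variable, with initial value $g_0$;
- a finite set $Q$ of states, with initial state $q_0$;
- a set $L\subseteq Q\setminus\{q_0\}$ of *loop states*, each with a *test* $T(q)\subseteq Q$ and an *exit state* in $Q\setminus L$;
- finitely many *patterns* $\langle g\to g';\ p_1\to p_1',\dots,p_r\to p_r';\ \mathbb A\rangle$, where $r\ge1$ and $\mathbb A\subseteq Q\times Q$.

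We require loops to be *read-only*. This means that if a pattern has a move $p\to p'$, either listed or in $\mathbb A$, with $p,p'\in L$, then $T(p)=T(p')$, and $p$ and $p'$ belong to the same tests.

A *configuration* consists of a finite, possibly empty, linearly ordered set of agents, a value in $G$, a state for each agent, and a set $D(x)$ of other agents for each agent $x$. The set $D(x)$ contains the agents that $x$ has inspected, and it is empty unless $x$ is in a loop state. A configuration is *initial* if it has value $g_0$ and all agents are in $q_0$.

If $x$ is in the loop state $q$, then $y$ *passes the test of $x$* if the state of $y$ lies in $T(q)$. Otherwise $y$ *fails* it. There are three kinds of steps.

- **Pattern step.** The shared variable changes from $g$ to $g'$. Distinct *initiators* make the moves $p_i\to p_i'$, and every other agent makes a move from $\mathbb A$. An agent that moves from a loop state to a loop state keeps its set $D$. All other sets become empty.
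- **Inspection.** An agent $x$ in a loop state adds to $D(x)$ an agent $y\notin D(x)\cup\{x\}$ that passes its test.
- **Exit.** An agent $x$ in a loop state that has inspected all other agents moves to the exit state and empties $D(x)$.

This is the *unordered semantics*, in which the order of the agents plays no role. In the *ordered semantics*, every $D(x)$ is an initial segment of the agents other than $x$, and an inspection must choose the least agent not yet inspected.

The *restriction* of a configuration to a set of agents deletes all other agents, also from the sets $D(x)$. A *crash* deletes one agent. A *crash run* is a sequence of steps and crashes.

A *property* is a finite set of pairs, each consisting of a value in $G$ and a multiset of states. A configuration is *bad* if, for one of these pairs, it has that value and contains that multiset. The program is *safe* if no run leads from an initial to a bad configuration, and *crash-safe* if no crash run does.

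**Definition 3.2 (Universal invariants).** A set $I$ of configurations, closed under isomorphism, is *universal* if there is $k$ such that a configuration lies in $I$ iff all its restrictions to at most $k$ agents do. A *universal invariant* is a universal set that contains all initial configurations, contains no bad one, and is closed under steps.

The universal sets are those definable by universal first-order sentences over the states, the shared variable, the order, and the relation $y\in D(x)$. They are closed under restriction. So, in either semantics, a program with a universal invariant is crash-safe.

**Plain programs.** For lower bounds we use the restricted syntax of [9]. A program is *plain* if:

- there is no shared variable, and a state consists of a location and the values of the agent's own Boolean variables;
- each test asks for a given value of one variable, and loops leave the variables unchanged;
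- each pattern changes only one agent. It is either a local move outside a loop, or a *failure*, in which an agent leaves its loop because another agent fails the test.

In the nets of [9], agent $i$ pointing to $j$ corresponds to $D(i)=\{0,\dots,j-1\}\setminus\{i\}$. Each transition of such a net is matched by at most two of our steps, so our invariants are inductive for those nets. There a failure must be caused by the next agent to be inspected, while we allow any agent. Our lower bounds use failures only in Section 5, and the proof there is valid for both readings.

**Example 3.3.** The reduced version of Dijkstra's algorithm can be written with the states *idle*, *wait* and *crit*. The only loop state is *wait*, with test $\{\mathit{idle}\}$ and exit state *crit*. The patterns are $\mathit{idle}\to\mathit{wait}$, $\mathit{crit}\to\mathit{idle}$, and the failure $\mathit{wait}\to\mathit{idle}$. A configuration is bad if two agents are in *crit*.

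The variable *turn* of the full algorithm also fits Definition 3.1. It is a bit in the state of each agent that no test reads. One pattern sets it for the initiator and clears it for everybody else.

## 4. Computing universal invariants for unordered loops

In this section we fix a program and a property, and use the unordered semantics. We write $x\to y$ for $y\in D(x)$ and call this an *edge*.

Let $c\sqsubseteq c'$ if $c$ and $c'$ have the same shared value and some injection from the agents of $c$ to those of $c'$ preserves states and edges. This quasi-order is well-founded. It is not a well-quasi-order, since directed cycles of different lengths are incomparable.

### 4.1. Stale cycles

An edge $x\to y$ is *stale* if $y$ currently fails the test of $x$. Let $\mathit{Cyc}$ be the set of configurations with a cycle of at most $|Q|$ stale edges. It is upward closed and contains no initial configuration.

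**Lemma 4.1.** No step leads from a configuration outside $\mathit{Cyc}$ into $\mathit{Cyc}$.

*Proof.* Consider a stale cycle after a step. Every agent on it has a nonempty set $D$, so it was in a loop state both before and after the step. Since loops are read-only, the step changed neither its test nor the tests it passes. An edge added by an inspection is not stale. Hence the same stale cycle existed before the step. ∎

For cycles of length two, this is the fact expressed by the trap for Dijkstra's algorithm in [9].

### 4.2. The shape of minimal configurations

Call pattern steps and exits *major*. Let $W_i$ be the set of configurations from which a crash run with at most $i$ major steps reaches a bad configuration. Inspections are not counted, which is essential for Lemma 4.4. Let $m$ bound the size of the multisets in the property, and let $k$ bound the number of initiators of a pattern.

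**Lemma 4.2.** $W_i$ is upward closed, and its minimal elements have at most $m+ki$ agents.

*Proof.* Let $c\in W_i$ and $c\sqsubseteq c'$. From $c'$ we crash the agents outside the image of $c$ and replay the run of $c$, skipping inspections that have already been made. So $c'\in W_i$.

For the bound, keep the initiators of the pattern steps of the run, and at most $m$ agents that make its last configuration bad. Restricting the whole run to these agents gives a crash run to a bad configuration with no additional major steps. ∎

Let $\Lambda=Q\times\{0,1\}$. Let $R\subseteq\Lambda\times\Lambda$ contain the pairs $((q,1),(q',b))$ with $q\in L$ and $q'\notin T(q)$.

**Definition 4.3 (Schedule graphs).** A *schedule graph* is a finite acyclic directed graph with a labelling $\ell$ of its vertices by $\Lambda$ and a linear order $\prec$ on its vertices, such that:

- **(S1)** if $u\to v$, then $(\ell(u),\ell(v))\in R$, and the converse holds whenever $u\prec v$;
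- **(S2)** if $u\prec u'$ have the same label and $u'\to v$, then $u\to v$.

Edges may go against $\prec$.

**Lemma 4.4.** Let $c\notin\mathit{Cyc}$ be a minimal element of $W_i$. The agents and edges of $c$ form a schedule graph, for some order $\prec$ and some labelling whose first component is the state.

*Proof.* Fix a crash run witnessing $c\in W_i$, starting at time $0$. Call an agent $x$ *successful* if it is in a loop state in $c$ and first leaves the loop states by an exit. Let $e(x)$ be the time of the configuration from which this exit is taken. We claim:

> (∗) $x\to y$ holds in $c$ iff $x$ is successful, $y\neq x$, and at all times $0,\dots,e(x)$ the agent $y$ is present and fails the test of $x$.

If the right side holds, then $x$ cannot inspect $y$ before its exit, so $y\in D(x)$ already in $c$.

Suppose that $x\to y$ but the right side is false, and delete this edge from $c$. If $x$ is not successful, or if $y$ crashes before the exit of $x$, then the run is still possible. Otherwise $y$ passes the test of $x$ at some time up to $e(x)$, and we insert the inspection there. In each case a smaller configuration lies in $W_i$, which is a contradiction. This proves (∗).

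Label an agent in state $q$ by $(q,1)$ if it is successful, and by $(q,0)$ otherwise. Let $\prec$ list the unsuccessful agents first, followed by the successful ones in order of increasing $e$.

*(S1).* By (∗) every edge is stale and starts at a successful agent, which gives the first half. Now let $u\prec v$ with $(\ell(u),\ell(v))\in R$. Then $u$ is successful. So $v$ is successful too, and $e(u)<e(v)$. The agent $v$ fails the test of $u$ at time $0$ and stays in its loop until time $e(v)$. Since loops are read-only, it fails that test until time $e(u)$. By (∗), $u\to v$.

*(S2).* Let $u\prec u'$ have the same label, and let $u'\to v$. Both agents are successful, they have the same test, and $e(u)<e(u')$. So (∗) gives $u\to v$ unless $v=u$. If $v=u$, then $(\ell(u),\ell(u))\in R$, and (S1) gives $u\to u'$. This is a stale cycle of length two, which contradicts $c\notin\mathit{Cyc}$.

*Acyclicity.* Suppose there is a cycle, and take a shortest one. If it contained agents $u\prec u'$ with the same label, then (S2) would give an edge from $u$ to the successor of $u'$, and hence a shorter cycle. So the agents on the cycle, all of which are successful, have distinct states. The cycle is stale and has length at most $|Q|$, which is again a contradiction. ∎

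### 4.3. Schedule graphs are well-quasi-ordered

Let $X_0=\emptyset$ and $X_{j+1}=\Lambda\times(\{0,1\}\times X_j)^*$. Let $X=X_{|\Lambda|}$.

**Theorem 4.5.** One can assign to every schedule graph $\Gamma$ a word $\mathrm{code}(\Gamma)\in X^*$, whose norm is at most the number of vertices, with the following property. If $\mathrm{code}(\Gamma)\le\mathrm{code}(\Gamma')$, then some injection from $\Gamma$ to $\Gamma'$ preserves labels and edges.

*Proof.* Say that there is an *arc* from $u$ to $v$ if $u\to v$, or if $u\prec v$ and $\ell(u)=\ell(v)$. There is no cycle of arcs. Indeed, such a cycle would contain an edge. By (S2), an arc of the second kind followed by an edge can be replaced by one edge, so we would obtain a cycle of edges.

Call $u$ an *ancestor* of $v$ if a nonempty path of arcs leads from $u$ to $v$. Let $u_1\prec\dots\prec u_r$ be the ancestors of $v$ that come *after* $v$ in $\prec$. Let $b_j=1$ if $u_j\to v$, and $b_j=0$ otherwise. Define
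$$\mathrm{code}(v)=\big(\ell(v),\ (b_1,\mathrm{code}(u_1))\cdots(b_r,\mathrm{code}(u_r))\big).$$
Let $\mathrm{code}(\Gamma)$ list the codes of all vertices in the order $\prec$.

A *branch* is a sequence $v_1\prec\dots\prec v_j$ in which each vertex is an ancestor of the previous one. Its labels are distinct, since two equal labels would close a cycle of arcs. So branches have length at most $|\Lambda|$, and $\mathrm{code}(v)\in X$. The bound on the norm is clear.

The occurrences of vertex codes inside $\mathrm{code}(\Gamma)$ correspond to the nonempty branches. So $\mathrm{code}(\Gamma)\le\mathrm{code}(\Gamma')$ gives a map $\varphi$ from the nonempty branches of $\Gamma$ to the vertices of $\Gamma'$ with these properties:

- (a) $\varphi(\beta)$ has the label of the last vertex of $\beta$.
- (b) If $\beta u$ and $\beta u'$ are branches with $u\prec u'$, then $\varphi(\beta u)\prec\varphi(\beta u')$. Here $\beta$ may be empty.
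- (c) If $\beta$ ends in $v$ and $\beta u$ is a branch, then $\varphi(\beta)\prec\varphi(\beta u)$. If moreover $u\to v$, then $\varphi(\beta u)\to\varphi(\beta)$.

A vertex can occur many times, with different images. We choose the earliest:
$$h(v)=\min\nolimits_\prec\{\varphi(\beta):\beta\text{ ends in }v\}.$$
By (a), $h$ preserves labels. Consider an arc from $u$ to $v$, and let $\beta=v_1\cdots v_j$ be a branch ending in $v$ with $\varphi(\beta)=h(v)$.

*Case $v\prec u$.* The arc is an edge, and $\beta u$ is a branch. By (c), $\varphi(\beta u)\to h(v)$. The vertex $h(u)$ has the same label as $\varphi(\beta u)$ and is not later. So $h(u)\to h(v)$ by (S2).

*Case $u\prec v$.* The vertex $u$ is an ancestor of every $v_i$, and in particular differs from each of them. Let $i$ be least with $u\prec v_i$. Then $v_1\cdots v_{i-1}u$ is a branch. By (b) and (c),
$$h(u)\preceq\varphi(v_1\cdots v_{i-1}u)\prec\varphi(v_1\cdots v_i)\preceq\varphi(\beta)=h(v).$$
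If the arc is an edge, then its labels are in $R$, and (S1) gives $h(u)\to h(v)$.

So $h$ preserves edges. The second case also shows that $h$ separates vertices with the same label, and hence $h$ is injective. ∎

### 4.4. The algorithm

For $i=0,1,2,\dots$ compute the set $B_i$ of minimal elements of $W_i$. This is possible by Lemma 4.2, because a crash run never increases the number of agents. Stop at the first $N$ with
$$B_{N+1}\subseteq W_N\cup\mathit{Cyc}. \tag{2}$$
If $B_N$ contains an initial configuration, report that no universal invariant exists. Otherwise return the complement $I$ of $W_N\cup\mathit{Cyc}$.

**Theorem 4.6.** Under the unordered semantics, a program with read-only loops has a universal invariant iff it is crash-safe. The problem belongs to $\mathbf F_{\varepsilon_0}$, and the algorithm returns a universal invariant whenever one exists.

*Proof.* For every $i$ at which (2) fails, choose $c_i\in B_{i+1}\setminus(W_i\cup\mathit{Cyc})$. If $i<j$ and $c_i\sqsubseteq c_j$, then $c_j\in W_{i+1}\subseteq W_j$, which is false. So the $c_i$ form a bad sequence.

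By Lemma 4.4 and Theorem 4.5, their shared values and codes form a bad sequence in $G\times X^*$. Its $i$-th element has norm at most $m+k(i+1)$. So the algorithm stops, and Lemma 2.1 bounds $N$. The running time is elementary in $N$ and the input, which gives membership in $\mathbf F_{\varepsilon_0}$.

If $B_N$ contains an initial configuration, then the program is not crash-safe, and so it has no universal invariant.

Otherwise $W_N$ contains no initial configuration, since everything below an initial configuration is initial. So $I$ contains all initial configurations. It contains no bad configuration, because these lie in $W_0$. It is universal, because its complement is upward closed and has finitely many minimal elements.

Finally, let a step lead from $c\in I$ to $c'$. By Lemma 4.1, $c'\notin\mathit{Cyc}$. If $c'\in W_N$, then $c\in W_{N+1}$, and (2) gives $c\in W_N\cup\mathit{Cyc}$, which is false. So $I$ is a universal invariant, and the program is crash-safe. ∎

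**Example 4.7.** In Example 3.3, $B_0$ consists of two agents in *crit*. The set $B_1$ adds a waiting agent that has inspected a critical one. The set $B_2$ adds two waiting agents that have inspected each other. This is a stale cycle, so the algorithm stops with $N=1$.

### 4.5. Aborts and counting

For programs that tolerate a shutdown in the style of Lamport [15], the algorithm decides safety itself. Call a program *abortable* if:

- $q_0$ belongs to every test;
- every set $\mathbb A$ contains $(q_0,q_0)$;
- any agent can at any time move to $q_0$ without changing anything else.

**Corollary 4.8.** Under the unordered semantics, safety of abortable programs belongs to $\mathbf F_{\varepsilon_0}$.

*Proof.* Instead of crashing, an agent can move to $q_0$ and stay there. It then blocks neither loops nor patterns. So safety and crash-safety coincide. ∎

Universal invariants cannot say that some agent is in a given state. Such statements can be added. Fix a threshold $\theta$. The *census* of a configuration consists of its shared value and the number of agents in each state, capped at $\theta$. Define *$\theta$-universal* sets and invariants as in Definition 3.2, using only restrictions that preserve the census.

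**Theorem 4.9.** Given a program, a threshold $\theta$ and a set of bad censuses, it is decidable whether a $\theta$-universal invariant exists under the unordered semantics.

*Proof.* Allow only crashes that preserve the census. Replace the shared value by the census in the definition of $\sqsubseteq$ and in the bad sequence of Theorem 4.6.

In Lemma 4.2, the major steps cut the run into at most $i+1$ stretches, on each of which the census is constant. For each stretch we also keep at most $\theta|Q|$ agents that witness the census at its end. The restricted run has the original census at all times, so its crashes are allowed. The size bound becomes $ki+\theta|Q|(i+1)$.

Minimal elements of $\mathit{Cyc}$ now have at most $(\theta+1)|Q|$ agents. The proof of Lemma 4.4 only deletes edges and inserts inspections, so it is unaffected. The rest of the proof is unchanged. ∎

## 5. Eliminating the shared variable

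Our lower bounds are easier to describe with a shared variable. Call a program *simple* if:

- a state consists of a location and some Boolean *flags*, all of which are down in $q_0$;
- each test asks that one flag be down, and exits do not change flags;
- each pattern has one initiator, which starts outside a loop, and leaves all other agents unchanged;
- a configuration is bad iff the shared variable has a designated value $g_{\mathrm{bad}}\ne g_0$.

We think of the shared variable as a finite *control* that issues commands, each of which is executed by an agent in one pattern step. An agent is *fresh* if it is in $q_0$. It *awaits $f$* by running the loop that tests the flag $f$. It *retires* by moving to a final state with all flags down.

The control can address boundedly many agents through *roles*. A role is recorded in the state of its holder. It is assigned only when vacant, and it is vacated only by a step of its holder. So every role has at most one holder. If the holder crashes, the next command addressed to it blocks forever.

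**Lemma 5.1.** From a simple program $\mathcal P$ one can construct in elementary time a plain program $\mathcal P'$ and a property such that, in either semantics:

1. If $\mathcal P$ is not safe, or not crash-safe, then the same holds for $\mathcal P'$.
2. If $\mathcal P$ has a universal invariant, then so does $\mathcal P'$.

*Proof.* Add the idle patterns $\langle g\to g;\ q_0\to q_0\rangle$ to $\mathcal P$. An agent of $\mathcal P'$ stores a *simulated state* of $\mathcal P$, including its flags, and executes the loops of $\mathcal P$ unchanged. It also has bits *bid* and *used*, initially $0$. Finally it has a variable $\mathit{val}\in G\cup\{\bot\}$, initially $\bot$, with one Boolean variable per value.

An agent with simulated state $p$ executes the pattern $\langle g\to g';\ p\to p'\rangle$ as follows.

```
1  bid := 1
2  await bid = 0 at all other agents
3  (a) find another agent with val = g, or
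   (b) if g = g0 and used = 0: await used = 0 at all other agents
4  await val = ⊥ at all other agents
5  in one step: simulated state := p', val := g', used := 1, bid := 0
6  val := ⊥
```

Line 3(a) is a loop with test $\mathit{val}\ne g$. Its failure leads to line 4, and its exit restarts it. A configuration is bad if some agent has $\mathit{val}=g_{\mathrm{bad}}$.

*(1)* Add one relay agent, which starts by executing the idle pattern for $g_0$ through line 3(b). Between simulated pattern steps, the relay waits at line 6 and holds the shared value.

To simulate a pattern step, its initiator runs lines 1–3, the relay runs line 6, and the initiator runs lines 4–5. The two agents then do the same with their parts exchanged, using an idle pattern. The relay passes all tests of $\mathcal P$. So every run and every crash run is simulated.

*(2)* Let $I$ be a universal invariant of $\mathcal P$, with bound $k$. For a configuration $c$ of $\mathcal P'$, let $c[g]$ be the configuration of $\mathcal P$ with shared value $g$, the simulated states of $c$, and the sets $D$ of the simulated loops.

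Call an agent an *owner* if it is at lines 3–5. Say that it *vouches for $g$* if it has $\mathit{val}=g$, or if it is at line 4 or 5 of a pattern with source value $g$. Let $J$ contain the configurations $c$ that satisfy the following conditions.

- **(J0)** The variables of each agent agree with its location. That is, $\mathit{bid}=1$ exactly at lines 2–5, and $\mathit{val}\ne\bot$ exactly at line 6. The simulated state at lines 1–5 is $p$, the guard of 3(b) holds during that loop, and $\mathit{used}=0$ implies that the simulated state is $q_0$.
- **(J1)** There are no two agents with $\mathit{bid}=1$ each of which is an owner or has inspected the other at line 2.
- **(J2)** An agent at line 3(b) has inspected only agents with $\mathit{used}=0$. An agent at line 4 has inspected only agents with $\mathit{val}=\bot$. If an agent is at line 5, then all agents have $\mathit{val}=\bot$.
- **(J3)** If some agent vouches for $g$, then $c[g]\in I$.

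A violation is witnessed by at most $\max(2,k+1)$ agents, so $J$ is universal. It contains the initial configurations, and by (J3) it contains no bad one. It remains to show that steps preserve $J$.

(J0) is immediate. (J1) is preserved because an agent enters line 2 with an empty set $D$, inspects only agents with $\mathit{bid}=0$, and becomes an owner only after inspecting everybody. By (J1) there is at most one owner. Only an owner at line 5 can set *used* or give *val* a value, so (J2) is preserved.

For (J3) we go through the steps that change $c[g]$ or create a vouching agent.

- An inspection or exit of a simulated loop is a step of $c[g]$, for every $g$.
- An agent that completes 3(a) vouches for a value for which another agent already vouches.
- When an agent completes 3(b), all agents have $\mathit{used}=0$, and so $c[g_0]$ is initial.
- Let line 5 lead from $c$ to $c'$. The executing agent vouches for $g$ in $c$, so $c[g]\in I$. Then the successor $c'[g']$ also lies in $I$. By (J1) and (J2), no other agent vouches for any value in $c'$. ∎

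## 6. A matching lower bound

We first show that pending inspections can store linked lists, in an unreliable way. We then use these lists to represent ordinals.

### 6.1. Tower machines

A *tower* of height $d$ consists of lists $C_1,\dots,C_d$ of *cells*. A *segment* of a list is a possibly empty prefix. Every cell of level $k\ge2$ has a *pointer*, which is a segment of $C_{k-1}$.

A *tower machine* has a finite control and stores:

- a tower, initially empty, whose cells carry colours from a finite set;
- boundedly many named *markers*, each of which is a segment of some list;
- a number $n$ of *tokens*, kept in boundedly many piles.

The machine can add, remove or move a token, and it can check that a pile is empty. Its only other instruction is the *sweep*.

To define sweeps, let $w_k$ be the word that lists the cells of $C_k$ in order. We call these letters *bodies*. At the end of each segment of $C_k$ we insert, in any order, one letter for each marker equal to that segment, and one *tail* for each cell of level $k+1$ that points to it.

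In a sweep of level $k$, the control reads $w_k$ from left to right and sees colours and marker names. It may block, use the tokens, recolour the cell whose body or tail it reads, and create or erase markers. It may also insert a new cell. For $k\ge2$, a marker of level $k-1$ then becomes the pointer of the new cell.

The machine suffers *losses*. A token can disappear at any time. Between sweeps, cells can be deleted, and pointers and markers can be shortened. We write $S\le S'$ if the tower $S$, with its markers, arises from $S'$ by losses.

**Lemma 6.1.** From a tower machine one can construct in elementary time a simple program with the following properties under the unordered semantics. If the program is not crash-safe, then the machine has an accepting run. If the machine has an accepting run whose only losses are deletions of cells, then the program is not crash-safe.

*Proof.* Every token, marker and cell is an agent, which is fresh when created and retires when removed. The control moves to $g_{\mathrm{bad}}$ when the machine accepts.

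A token keeps the flag of its pile raised. To check that a pile is empty, a fresh agent awaits that flag and then reports to the control. This succeeds only if all tokens of the pile have crashed.

For every level $k$ there are two flags $f_k^0$ and $f_k^1$. The control knows which of them is *current*. The letters of $w_k$ are the agents with the current flag raised, in the order in which they raised it. An agent that raises this flag as a body starts to await it in the same step. So a cell of level $k\geq 2$ holds a flag of level $k$ for its body and a flag of level $k-1$ for its tail. Markers hold roles and do not run loops.

Let $f$ be the current flag of level $k$, and let $f'$ be the other one. In a sweep, a letter is *read* by a pattern step in which its agent reports to the control and lowers $f$. Unless the letter is erased, the agent also takes its new colour and raises $f'$. If the letter is a body, the agent starts to await $f'$. A new letter is written by raising $f'$ in the same way.

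- A marker can be read at any time.
- A body can be read once its agent has exited its loop.
- A tail belongs to a cell of level $k+1$, which cannot write while it is in its loop. To read a tail, the control runs an inner sweep of level $k+1$ that copies $w_{k+1}$. One cell that still holds $f$ has its tail read in the same step as its body.

Inner sweeps are nested at most $d$ deep, so the control is finite. At the end of a sweep, the control checks that it has read all markers of that level. A fresh agent then awaits $f$ and reports, which shows that all unread letters have crashed. After this, $f'$ becomes current.

Suppose that a letter $u$ precedes a body $z$ in $w_k$. Then $u$ holds $f$ from before the start of the loop of $z$ until $u$ is read or crashes. So $u$ cannot be read after $z$. Hence bodies are read in their old order, and a tail or marker is read only after bodies that preceded it before. The sequence of letters read is therefore the word $w_k$ of a tower obtained by losses. Crashes of letters already read, and the effects of inner sweeps, are losses that can be placed after the sweep. This proves the first claim.

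For the second claim, let every body, right after starting its loop, inspect all agents except the earlier letters of its word. None of these agents holds the flag yet. The body inspects the earlier letters after they have been read, and then it exits. So every word can be read without loss. A deletion of a cell is a crash. ∎

By moving one token to a spare pile for each letter counted, a sweep can check that it has counted *at most $n$* letters, where $n$ is the number of tokens before the check. With an emptiness test it can also check that it has counted *at least $n$* letters, where $n$ is the number of tokens after the check. The spare pile is then moved back and tested for emptiness.

### 6.2. Computing with ordinals

The *exponent* of a cell is $0$ at level 1, and otherwise it is the value of its pointer. The *value* of a segment whose cells have exponents $e_1,\dots,e_r$ is the ordinal sum
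$$\omega^{e_1}+\dots+\omega^{e_r}.$$
This sum need not be in normal form, since a term is absorbed by any later term with a larger exponent. Longer segments have strictly larger values, and losses never increase a value.

We use three procedures.

**Insert.** Choose a cell $z$ of level $k\ge2$. Create a marker strictly shorter than the pointer of $z$. Insert immediately before $z$ a new cell with this marker as its pointer.

**Trim.** Treat the levels $k=1,\dots,d$ in turn, starting each with all its cells white. For $k\ge2$, create a marker $\nu$ at the end of $C_{k-1}$. Then make any number of *passes*, and shorten $\nu$ by a cell between consecutive passes. A pass has two sweeps.

1. Select some white cells. Check that at most $n$ are selected in each maximal interval without black cells.
2. Check that the pointer of every selected cell equals $\nu$, and make these cells black.

At level 1 there is a single pass, without the pointer check. At the end of each level, check that no white cell is left.

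**Lemma 6.2.** In the presence of arbitrary losses:

1. Insert does not increase the value of any existing marker.
2. If Trim starts with at most $n$ tokens and leads from $S$ to $S'$, then there is a tower $S^*$ with $S'\le S^*\le S$ in which all segments have $n$-small values.

*Proof.* (1) Insert the new cell into the original tower, immediately before $z$, and add it to all pointers and markers that contain $z$. Give it the shortest segment that contains its actual pointer. Its exponent is smaller than that of $z$, so its term is absorbed and all old values are unchanged. The actual result arises from this tower by losses.

(2) Let $S^*$ consist of all cells that were ever made black. As the pointer of such a cell, take the shortest segment of $S^*$ that contains the cells that $\nu$ had at the check in its pass. Restrict the markers of $S$ to $S^*$. Then $S'\le S^*\le S$, and later passes give strictly smaller exponents in $S^*$.

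The coefficient of $\omega^e$ in the value of a segment is the number of its cells with exponent $e$ after the last cell with a larger exponent. These cells were selected in one pass, with no black cell between them. So there are at most $n$ of them. The exponents are $n$-small by induction on the level. ∎

**Next.** The procedure $\mathrm{Next}_k(\mu)$ advances a marker $\mu$ of level $k$. For $k=1$ it extends $\mu$ by one cell. For $k\ge2$ it starts with all cells of level $k$ uncoloured and proceeds as follows.

1. Create an empty marker $\nu$ of level $k-1$.
2. Repeat any number of times:
   - Colour some uncoloured cells of $\mu$, called a *block*, so that the coloured cells of $\mu$ form a suffix of $\mu$.
   - Check that all pointers in the block are contained in $\nu$, and that at least $n$ of them equal $\nu$. Call the cells used for the second check *counted*.
   - Call $\mathrm{Next}_{k-1}(\nu)$.
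3. Extend $\mu$ by one cell, and check that the pointer of this cell is contained in $\nu$. Erase $\nu$.

This is the addition of one in hereditary base $n+1$. The blocks are the digits that produce a carry.

**Lemma 6.3.** Suppose that $\mathrm{Next}_k(\mu)$ changes the value of $\mu$ from $\alpha$ to $\alpha'$, with arbitrary losses, and ends with at least $n$ tokens. Then there is no $n$-small $\delta$ with $\alpha<\delta<\alpha'$.

*Proof.* We use induction on $k$. For $k=1$ we have $\alpha'\le\alpha+1$.

Let $k\ge2$, and number the blocks $0,\dots,r-1$. Let $\eta_i$ be the value of $\nu$ at the check of block $i$, and let $\eta_r$ be its value at the check in step 3. Then $\eta_0=0$. By induction, and since losses only decrease values, no $n$-small $e$ satisfies $\eta_i<e<\eta_{i+1}$.

Consider the counted cells together with the cells that are in $\mu$ just before its extension in step 3. Assign the exponent $\eta_i$ to the counted cells of block $i$. Assign to each other cell its exponent just before the extension. Let $\gamma$ be the corresponding ordinal sum, taken in list order. Each assigned exponent is at most the initial exponent of the cell, and at least its final exponent. Therefore
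$$\gamma\le\alpha\qquad\text{and}\qquad\alpha'\le\gamma+\omega^{\eta_r}.$$

Suppose that $\delta$ is $n$-small and $\alpha<\delta<\alpha'$. Then $\delta=\gamma+\rho$ with $0<\rho<\omega^{\eta_r}$. The leading exponent $e$ of $\rho$ occurs in the normal form of $\delta$, so it is $n$-small. Also $e<\eta_r$. Let $i$ be least with $\eta_{i+1}>e$. Then $\eta_0,\dots,\eta_i\le e$, and by the inductive claim above $\eta_i=e$.

Blocks are chosen from right to left, and each completes a suffix of $\mu$. So every term of $\gamma$ to the right of a cell of block $i$ comes from a block $j\le i$, and has exponent at most $e$. Hence none of the at least $n$ counted terms $\omega^e$ of block $i$ is absorbed in $\gamma+\rho$. Together with the leading term of $\rho$, they give $\omega^e$ a coefficient of at least $n+1$ in $\delta$. This is a contradiction. ∎

We also need runs in which the procedures work exactly. For $n\ge1$, let $K_n$ be the following tower. Level $k$ has one cell for each $n$-small $\xi$ with $0<\xi\le\Omega_{k-1}$, in increasing order. Write $\xi=\xi'+\omega^e$, where $\omega^e$ is one copy of the last term of the normal form. For $k\ge 2$, the cell $\xi$ points to the segment of value $e$.

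The segment that ends in the cell $\xi$ has value $\xi$. Indeed, by induction the preceding segment has a value $\zeta$ with $\xi'\le\zeta<\xi$, and then $\zeta+\omega^e=\xi$. Deleting from $K_{n+1}$ the cells that are not $n$-small gives $K_n$.

Let $K$ be the tower with one cell per level, in which all pointers are nonempty. Its cell at level $k$ has value $\Omega_{k-1}$.

**Lemma 6.4.** With $n\ge1$ tokens and no losses, the following runs exist.

1. Repeated calls of Insert turn $K$, or $K_{n-1}$ if $n\geq2$, into $K_n$, and preserve the values of markers.
2. Trim leaves $K_n$ unchanged.
3. In $K_n$, the procedure $\mathrm{Next}_k$ extends any proper segment of $C_k$ by one cell.

*Proof.* (1) Go through the levels from bottom to top, and insert the missing values in increasing order. A missing $\xi$ with last exponent $e$ lies between consecutive present values $\zeta$ and $\zeta+\omega^{e'}$. Since $\xi=\zeta+\omega^e$, we have $e<e'$, and so Insert applies.

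(2) Let $\nu$ run through all segments, and select in each pass all cells that point to $\nu$. The checks succeed because all values are $n$-small.

(3) We use induction on $k$, the case $k=1$ being trivial. Let the next cell be $\xi=\xi'+\omega^e$, and let $\eta_0<\dots<\eta_{r-1}$ be the $n$-small ordinals below $e$. Put
$$\sigma_i=\xi'+\omega^{\eta_{r-1}}\cdot n+\dots+\omega^{\eta_i}\cdot n,\qquad \sigma_r=\xi'.$$
The marker has value $\sigma_0$. As block $i$, take the cells in the interval $(\sigma_{i+1},\sigma_i]$. Their exponents are at most $\eta_i$, and $n$ of them equal $\eta_i$. By induction, the recursive calls move $\nu$ through $\eta_0,\dots,\eta_{r-1},e$. ∎

### 6.3. The reduction

**Theorem 6.5.** Under the unordered semantics, crash-safety and the existence of a universal invariant are $\mathbf F_{\varepsilon_0}$-complete, even for plain programs. Under the same semantics, safety of abortable programs is $\mathbf F_{\varepsilon_0}$-complete.

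*Proof.* The upper bounds are Theorem 4.6 and Corollary 4.8.

Let $M$ be a deterministic Minsky machine of size $s\geq 1$ whose counters have sum at most $F_{\varepsilon_0}(s)$. Put $d=s+3$. We build a tower machine with a marker $\mu$ of level $d$, whose value we denote by $\alpha$.

1. Create $s$ tokens and the tower $K$, with $\mu=C_d$.
2. Repeat any number of *forward rounds*: call Insert any number of times, call Trim, shorten $\mu$ by a cell, and add a token.
3. Check that $\mu$ is empty. Run $M$, using piles of the existing tokens as its counters. If $M$ halts, put the tokens back.
4. Repeat any number of *backward rounds*: remove a token and call $\mathrm{Next}_d(\mu)$.
5. Check that there are at least $s$ tokens. Check that $\mu$ contains a cell whose pointer contains a cell, and so on down to level 1. Then accept.

Following [6], define
$$\Phi(\alpha,n)=\max\big(\{n\}\cup\{\Phi(\beta,n+1):\beta<\alpha,\ \beta\text{ is }n\text{-small}\}\big).$$
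This function is clearly monotone in $\alpha$, and by induction on $\alpha$ it is monotone in $n$. So $\Phi(0,n)=n$, and $\Phi(\alpha,n)=\Phi(\mathrm{pred}_n(\alpha),n+1)$ for $\alpha>0$. By (1),
$$\Phi_0:=\Phi(\Omega_{d-1},s)=F_{\varepsilon_0}(s).$$

*If the tower machine accepts, then $M$ halts.* Losses do not increase $\Phi(\alpha,n)$. We show that rounds do not increase it either. Let a round lead from $(\alpha,n)$ to $(\alpha',n')$.

In a forward round, let $z$ be the cell by which $\mu$ is shortened. Let $\beta$ be the value of the segment that precedes $z$ in the tower $S^*$ of Lemma 6.2. Then $\beta$ is $n$-small and $\alpha'\le\beta<\alpha$. Since $n'\le n+1$, we get
$$\Phi(\alpha',n')\le\Phi(\beta,n+1)\le\Phi(\alpha,n).$$

In a backward round we have $n'+1\le n$. By Lemma 6.3, every $n'$-small $\beta<\alpha'$ satisfies $\beta\le\alpha$. So every term in the maximum that defines $\Phi(\alpha',n')$ is at most $\Phi(\alpha,n)$.

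The potential $\Phi$ is at most $\Phi_0$ after phase 1. Success in phase 5 shows that it is at least $\Phi_0$ after phase 4. So it is constant in between. During the simulation of $M$ we have $\alpha=0$, and the potential is the number of tokens. Hence no token was lost during the simulation, and $M$ halts.

*If $M$ halts, then the tower machine accepts.* By Lemma 6.4, a forward round with $n$ tokens can build $K_n$ and lead from $(\alpha,n)$ to $(\mathrm{pred}_n(\alpha),n+1)$. Such rounds reach $(0,\Phi_0)$, which provides enough tokens to run $M$. To undo a round, delete cells to obtain $K_n$, remove a token, and apply Lemma 6.4(3). This leads back to $(\Omega_{d-1},s)$, and the machine accepts. The only losses are deletions of cells.

By Lemma 6.1 we obtain a simple program that is crash-safe iff $M$ does not halt. By Lemma 5.1 and Theorem 4.6, the same holds for its plain version, which then has a universal invariant iff $M$ does not halt. The class $\mathbf F_{\varepsilon_0}$ is closed under complement, so the first claim follows.

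For the second claim, add aborts to the simple program. A crash can be simulated by an abort, as in Corollary 4.8. Conversely, an abort can be simulated by a crash, after which a spare fresh agent takes over. Every loop inspects all spare agents when it starts. So the abortable program is safe iff the simple program is crash-safe. ∎

## 7. Ordered loops and loops that write

Theorem 4.6 assumes that loops are unordered and read-only. Without either assumption, agents that may crash can implement a reliable queue.

A *queue machine* is a deterministic finite control with one FIFO queue, which is initially empty. It can halt by accepting or by rejecting. Queue machines simulate Turing machines, so no algorithm separates those that accept from those that reject.

**Theorem 7.1.** Under the ordered semantics, no algorithm separates the plain programs that are unsafe from those that have a universal invariant. In particular, crash-safety and the existence of a universal invariant are undecidable.

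*Proof.* Given a queue machine $M$, we construct a simple program that is unsafe if $M$ accepts, and has a universal invariant if $M$ rejects. Lemma 5.1 then gives the result.

We analyze *open runs*. In these, agents may crash, and fresh agents may also join at any position. When an agent joins, the sets $D$ are extended in any way that keeps them initial segments. Even in an open run, a loop cannot exit if another agent is present and holds the tested flag from the start of the loop to its exit.

*Comparing positions.* Let $u$ and $v$ hold roles. The following sequence of commands checks $u<v$, using a flag *blue*.

1. Both $u$ and $v$ raise *blue*, and a fresh helper $w$ starts to await *blue*.
2. The agent $u$ lowers *blue*, and then raises it again.
3. The agent $v$ lowers *blue*.
4. The helper, having exited its loop, retires. Then $u$ lowers *blue*.

If the sequence completes, then $w$ inspected $u$ during item 2. At that time $v$ was present and could not have been inspected. So $u<v$. Conversely, if $u<v$, then the sequence can be completed.

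*The queue.* The control recruits fresh agents in the order
$$y_1,\ x_0,\ y_2,\ x_1,\ y_3,\ x_2,\ \dots$$
and checks that each recruit is smaller than the previous one. By induction, each recruit is smaller than all earlier recruits that are still present. The first three agents are recruited at the start. We use a second flag, *red*.

The $k$-th enqueue operation, with letter $a$, recruits $x_k$ and $y_{k+2}$. Then $x_k$ stores $a$, gives up its role, and starts to await *red*. Finally $y_k$ raises *red* and gives up its role.

A dequeue operation starts with an agent $x$ in a designated role. Initially this agent is $x_0$.

1. Some agent $y$ that holds *red* takes a role. The control checks $x<y$, and $x$ retires.
2. Some agent $x'$ that has exited its loop for *red* takes the role of $x$ and reports its letter.
3. The agent $y$ lowers *red* and retires.

Only boundedly many roles are in use at any time. The control follows $M$, and it moves to $g_{\mathrm{bad}}$ if $M$ accepts.

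We claim that in an open run, the $k$-th completed dequeue uses $x=x_{k-1}$, $y=y_k$ and $x'=x_k$. By induction, $x=x_{k-1}$, and the agents $y_j$ and $x_j$ with $j<k$ cannot be chosen as $y$ or $x'$. Every $y_j$ with $j>k$ was recruited after $x_{k-1}$, and so it is smaller than $x_{k-1}$. Hence $y=y_k$. Every $x_j$ with $j>k$ started its loop after $y_k$ raised *red*. The agent $y_k$ is present and holds *red* until item 3, so such an $x_j$ cannot have exited. Hence $x'=x_k$. So every open run follows a prefix of the computation of $M$.

*If $M$ accepts*, take enough agents and choose the recruits in decreasing order. Right after starting its loop, $x_k$ inspects all other agents up to and including $y_k$. None of them holds *red* yet, and they include every $y_j$ with $j\ge k$. The agent $x_k$ inspects the remaining agents once $y_1,\dots,y_{k-1}$ have retired. So the whole computation is simulated without crashes, and the program is unsafe.

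*If $M$ rejects*, then some number $b$ bounds the pattern steps of all open runs. Let $I$ be the set of configurations reachable by open runs from initial configurations. It contains the initial configurations, contains no bad one, and is closed under steps. It is also closed under restriction and under the insertion of fresh agents. Each of its members has at most $b$ agents that are not fresh.

Suppose that all restrictions of $c$ to at most $b+1$ agents lie in $I$. Then $c$ has at most $b$ agents that are not fresh, and its restriction to these lies in $I$. Inserting the fresh agents shows that $c\in I$. So $I$ is a universal invariant. ∎

**Theorem 7.2.** If the read-only condition is dropped from Definition 3.1, then crash-safety and the existence of a universal invariant are undecidable under the unordered semantics, for programs with a shared variable.

*Proof.* We implement the queue with fresh agents $z_0,z_1,\dots$ and the flag *red*. At the start, $z_0$ takes the role *front*, then $z_1$ starts to await *red*, and then $z_0$ raises *red*.

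In the $k$-th enqueue, $z_{k+1}$ starts to await *red*. Then $z_k$, still inside its loop, stores the letter and raises *red*. In a dequeue, an agent that has exited its loop with a letter not yet reported takes a role and reports the letter. Then the front agent lowers *red* and retires, and the reporting agent becomes the front.

By induction, the front agent in the $k$-th dequeue is $z_{k-1}$, and the reporting agent is some $z_j$ with $j\ge k$. Every $z_j$ with $j>k$ started its loop after $z_{k-1}$ raised *red*. So if the dequeue completes, then $j=k$. This holds in all open runs, where the sets $D$ may now be extended arbitrarily to a joining agent.

Conversely, when $z_k$ starts its loop it can inspect all other agents except $z_0,\dots,z_{k-2}$. These have retired by the time of the $k$-th dequeue. So every computation is simulated. The proof ends as that of Theorem 7.1. ∎

## 8. Conclusion

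We have determined how non-atomic checks affect the search for universal invariants. For anonymous agents with unordered, read-only loops, the search remains decidable, but its complexity rises from Ackermannian to $\mathbf F_{\varepsilon_0}$. A backward search terminates once it discards stale cycles, and it returns a finite list of forbidden patterns. A fixed order of inspection makes the problem undecidable, and so do writes inside loops in programs with a shared variable.

**Future work.** The algorithm has not been implemented. Our lower bound uses about two flags for each level of the ordinal tower, so the complexity for programs with one or two tests deserves a separate study. The decidability result does not cover nested loops, or algorithms such as Szymanski's whose correctness depends on the order of the agents. By Theorem 7.1, a decision procedure that covers the latter must restrict either the programs or the invariants.

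## Appendix A. Proof of Lemma 2.1

Write $A\hookrightarrow B$ if there is a map $r\colon A\to B$ that does not increase norms and such that $r(x)\le r(y)$ implies $x\le y$. Such maps preserve bad sequences. Let $A/x=\{y\in A:x\not\le y\}$, and let $[n]$ be a set with $n$ elements. By [19, Propositions 3.5 and 3.6], the relation $\hookrightarrow$ is compatible with sums, products and stars, and
$$
\begin{aligned}
(A+B)/x&=(A/x)+B\qquad\text{for }x\in A,\\
(A\times B)/(x,y)&\hookrightarrow (A/x)\times B\;+\;A\times(B/y),\\
A^*/(x_1\cdots x_n)&\hookrightarrow [n]\times A^n\times(A/x_1)^*\times\dots\times(A/x_n)^*.
\end{aligned}
$$

Call an expression *normal* if it is a finite sum of finite products of terms $E^*$ with $E$ normal. The empty sum is the empty set, and the empty product is a singleton. By distributivity, every expression has a normal form of elementary size. Assign an ordinal $o(E)<\varepsilon_0$ to each normal expression by using natural sums, natural products, and $o(E^*)=\omega^{\omega^{o(E)}}$.

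We claim that for normal $E$ and $x\in E$ there is a normal $E'$ with $E/x\hookrightarrow E'$ and $o(E')<o(E)$. This follows by structural induction.

- For $A^*$, the third rule gives a natural product of ordinals below $\omega^{\omega^{o(A)}}$. Such a product is again below $\omega^{\omega^{o(A)}}$.
- The ordinal of a product of stars is a power of $\omega$. The second rule gives a natural sum of smaller ordinals, which is again smaller.
- For a sum, the first rule decreases one summand.

Each level of the induction multiplies the size by a factor at most exponential in a polynomial of $|E|$ and the norm of $x$. So $|E'|$ is elementary in these two quantities.

Apply the claim to the first element of a bad sequence, map the rest of the sequence into $E'$, and repeat. This gives normal expressions $E_0,E_1,\dots$, one for each element of the sequence, with strictly decreasing ordinals. For suitable elementary $h$ and $t=p(s)$, we have $|E_i|\le h^i(t)$ and $o(E_0)<\Omega_{t+2}$. In particular, $o(E_i)$ is $h^i(t)$-small.

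By the length function theorem for ordinals [6, 17], a decreasing sequence below $\Omega_{t+2}$ whose $i$-th term is $h^i(t)$-small has length at most $h^{\Omega_{t+2}}(t)=F_{h,\varepsilon_0}(t)$. Here $h^\alpha$ denotes the Hardy function built from $h$. ∎
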